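# The Cost of Postponing Regression-tree Tuning in a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming regression tree places each sample before the sample size or the signal-to-noise ratio is known. We ask whether a tree that is only extended, and never rearranged, can contain a nearly optimal partition for every value of both. If partitions are obtained by pruning, no constant factor is achievable, even on the line. If a cell may be a node with some descendants removed, a factor independent of the sample size is achievable, and we determine it: $\Theta(d/\log d)$ in $\mathbb R^d$, and $\Theta((d/\log d)^2)$ in metric spaces of doubling dimension $d$. The metric tree needs no knowledge of $d$. The lower bounds hold even for trees designed with knowledge of the whole stream.

## 1 Introduction

A partition-based regressor groups the training inputs into cells and averages the outputs in each cell. The right partition depends on the number of samples, on their geometry, and on the ratio of the noise level to the Lipschitz constant of the target. In a stream, the first two keep changing and the third is usually unknown.

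Kpotufe and Orabona [11] tune the partition while building it. Their algorithm assigns each sample to a cell once and for all, using a binwidth derived from a running guess of the dimension. Its average error on the sample is $O(n^{-2/(2+d)})$ for every order of arrival. The resulting partition fixes one balance between bias and variance, and adaptation to the smoothness of the target is left open.

We keep their rule that a sample is never moved, and ask whether tuning can be postponed altogether. Each sample is filed in a tree, and a partition is read off the tree when one is needed. The same tree must then serve every prefix of the stream and every signal-to-noise ratio. How much worse is its best partition than a partition built from scratch?

### 1.1 Technical Overview of Results

We compare with the best bias-variance bound of a batch Voronoi partition, separately for every input sequence. This benchmark is the minimax error for that sequence, up to a factor depending only on the dimension.

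The usual way to read a partition off a tree is to prune it. We show that pruning loses an unbounded factor on $[0,1]$, however the tree is grown (Theorem 3).

We therefore allow the chosen nodes to be nested, each sample going to the smallest chosen node that contains it. Cell averages still follow from the counters of the chosen nodes, by subtraction. With this freedom, a simple randomized tree loses a factor $O((d/\log d)^2)$ in doubling dimension $d$, and a variant loses $O(d/\log d)$ in Euclidean space (Theorem 1). Both factors are optimal (Theorem 2). As a consequence, for fixed $d$, one regressor is minimax up to a constant for every input sequence and every Lipschitz constant (Corollary 1).

### 1.2 Related Work

For a single sample size, there is no loss that grows with the dimension. Hierarchical clusterings within a constant factor of optimal at every number of clusters exist in all metric spaces [22, 15]. Irrevocable assignment has been studied for a single number of clusters and a known cost budget [18]. Several online regressors compete with all prunings of a given tree [13, 14, 19]. Our question concerns how good the tree itself can be.

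The levels of our trees use known random partitions. The metric version is Bartal's ball carving [5], with locally chosen parameters as in [1]; see [6] for its online use in doubling spaces. The Euclidean version comes from [7, 2]. At a single scale, the tradeoff between the diameter of cells and the number of cells met by a ball is that of sparse partitions [10, 9]. It gives a factor $d/\log d$ for estimating facility-location cost in a stream [8]. We need a nested version for squared distances, with no loss in the number of scales. Cells with holes appear in [3]. Our use of hypercontractivity follows lower bounds for near-neighbor search [21].

## 2 Preliminaries

### 2.1 Notion of dimension

The space $(\mathcal X,\rho)$ has diameter at most 1, and balls $B(x,r)$ are closed. It has **doubling dimension** at most $d$ if every ball is covered by $2^d$ balls of half its radius. The metric-measure assumption of [11] implies finite doubling dimension. We take $d\ge2$, write $\epsilon_j=2^{-j}$, and use $c,C$ for positive universal constants.

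### 2.2 Problem Setup

The inputs $x_1,x_2,\dots$ form an arbitrary fixed sequence, with repetitions allowed, and $x^n$ denotes the first $n$ of them. The output $Y_t$ is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $f$ is $\lambda$-Lipschitz. We call $\kappa=\sigma^2/\lambda^2$ the **penalty**.

For a partition $P$ of $[n]=\{1,\dots,n\}$, let
$$\mathrm{Bias}(P)=\sup_{g\ 1\text{-Lipschitz}}\ \sum_{I\in P}\sum_{t\in I}(g(x_t)-\bar g_I)^2,\qquad \mathrm{Err}_\kappa(P)=\kappa|P|+\mathrm{Bias}(P),$$
where $\bar g_I$ is the mean of $g(x_t)$ over $t\in I$. The worst-case average error of the cell-averaging regressor on the sample is exactly $\lambda^2\mathrm{Err}_\kappa(P)/n$. The bias is at most the **spread**
$$\mathrm{Spr}(P)=\sum_{I\in P}\min_{s\le n}\sum_{t\in I}\rho(x_t,x_s)^2 .$$
Our benchmark is
$$\mathrm{OPT}_\kappa(x^n)=\min_{\emptyset\ne Z\subseteq\{x_1,\dots,x_n\}}\Big(\kappa|Z|+\sum_{t\le n}\rho(x_t,Z)^2\Big).$$

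**Definition 1.** A *tree* $T_n$ is a family of nonempty subsets of $[n]$, called nodes, any two of which are nested or disjoint. It includes $[n]$ and all singletons. A sequence $(T_n)$ is a *growing tree* if, for $m<n$, the nodes of $T_m$ are the nonempty sets $A\cap[m]$ with $A\in T_n$.

Thus a new sample may be attached anywhere, and equal inputs may be filed in different places. Only rearranging earlier samples is forbidden.

**Definition 2.** A *selection* is a family $S\subseteq T_n$ covering $[n]$. Its partition $P_S$ groups the samples by the smallest member of $S$ containing them. A *pruning* is a selection with disjoint members.

Members that receive no sample can be dropped, so we may assume $|S|=|P_S|$.

**Definition 3.** A random growing tree is *$K$-tunable* on a sequence if, for every $n$ and every $\kappa>0$,
$$\mathbb E\min_{S\subseteq T_n}\mathrm{Err}_\kappa(P_S)\le K\cdot\mathrm{OPT}_\kappa(x^n),$$
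where the minimum is over selections. It is *$K$-tunable by pruning* if this holds with the minimum over prunings.

### 2.3 Algorithm

Sample $t$ receives labels $h_1(t),h_2(t),\dots$ down to depth $J_t\le\infty$. Its address at level $j$ is $(h_1(t),\dots,h_j(t))$. The nodes of $T_n$ are the sets of samples sharing an address, together with $[n]$ and the singletons. Labels never change, so this is a growing tree.

> **Algorithm 1.** On receiving $(x_t,Y_t)$, do the following at each level $1\le j\le J_t$.
>
> 1. If no level-$j$ center lies within $\epsilon_j$ of $x_t$, make $x_t$ a level-$j$ center. Let $m$ be the number of level-$j$ centers in $B(x_t,6\epsilon_j)$, and let $q=(m+1)^2$. Give the new center the radius $(1+\xi)\epsilon_j$, where $\xi\in[0,1]$ is drawn independently with $\Pr(\xi\ge s)=(q^{1-s}-1)/(q-1)$.
> 2. Let $h_j(t)$ be the oldest level-$j$ center whose radius is at least its distance to $x_t$.
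> 3. Add $(1,Y_t)$ to the counters at address $(h_1(t),\dots,h_j(t))$.

For $\mathcal X\subset\mathbb R^d$ we also use the **Euclidean variant**. Each level has an independent unit-rate Poisson process of points in $\mathbb R^d$ arriving over time. The label $h_j(t)$ is the first point of the $j$-th process to fall in $B(x_t,\epsilon_j)$.

## 3 Discussion of Results

### 3.1 Time complexity

**Lemma 1.** *In doubling dimension $d$, step $t$ of Algorithm 1 takes time $2^{O(d)}J_t$.*

*Proof.* We descend as in navigating nets [12]. Link each level-$j$ center, $j\ge2$, to a level-$(j-1)$ center within $\epsilon_{j-1}$ of it. A level-$j$ center in $B(x_t,6\epsilon_j)$ is then linked to a center in $B(x_t,6\epsilon_{j-1})$. Centers of level $j$ are more than $\epsilon_j$ apart. Hence the number of centers in each such ball, of links into a center, and of addresses directly below a given address are all $2^{O(d)}$. ∎

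### 3.2 Convergence rates

**Theorem 1.** *Suppose $\mathcal X$ has doubling dimension at most $d$. For every sequence, every $n$ and every $\kappa>0$, Algorithm 1 satisfies*
$$\mathbb E\min_S\big(\kappa|P_S|+\mathrm{Spr}(P_S)\big)\le C\Big(\frac d{\log d}\Big)^2\mathrm{OPT}_\kappa(x^n)+C\sum_{t\le n}4^{-J_t}.$$
*For $\mathcal X\subset\mathbb R^d$, the Euclidean variant satisfies the same bound with $d/\log d$ in place of $(d/\log d)^2$.*

With $J_t=\infty$ the last term vanishes, and the trees are tunable with the stated factors. With $J_t=J+\lceil\log_2t\rceil$, Algorithm 1 has logarithmic update time, and the last term is absorbed for all $\kappa\ge4^{-J}$ at once.

The penalty need not be known when the tree is tuned. For $k\le n$, let $P_k$ have the least spread among partitions $P_S$ with at most $k$ cells. Let $f_n$ be the cell-averaging regressor on the $P_k$ that minimizes the residual sum of squares plus $12\sigma^2k$. Write
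$$\mathcal M(x^n,\lambda)=\inf_{\hat f}\sup_{f\ \lambda\text{-Lipschitz}}\mathbb E\,\frac1n\sum_{t\le n}(\hat f(x_t)-f(x_t))^2$$
for the minimax error over all batch estimators that know $\lambda$.

**Corollary 1.** *Suppose $\mathcal X$ has doubling dimension at most $d$, and run Algorithm 1 with $J_t=\infty$. For every $x^n$, every $\lambda>0$ and every $\lambda$-Lipschitz $f$,*
$$\mathbb E\,\frac1n\sum_{t\le n}(f_n(x_t)-f(x_t))^2\le C\Big(\frac d{\log d}\Big)^2\frac{\lambda^2\,\mathrm{OPT}_\kappa(x^n)}n\le2^{Cd}\,\mathcal M(x^n,\lambda).$$

Taking $Z$ to be a net of the sample gives
$$\lambda^2\,\mathrm{OPT}_\kappa(x^n)/n\le C\lambda^{2d/(2+d)}(\sigma^2/n)^{2/(2+d)}+\sigma^2/n .$$
So we recover the usual rate, with the right dependence on the unknown $\lambda$ and a leading factor polynomial in $d$. The partitions $P_k$ can be computed by dynamic programming over the tree. That step takes polynomial time; the logarithmic bound applies only to maintaining the tree.

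### 3.3 Lower-bounds

In both results below, the tree may depend on the entire sequence.

**Theorem 2.** *For all sufficiently large $d$, there is a finite sequence in $\{0,1\}^d$ on which no random growing tree is*

- *$c\,(d/\log d)^2$-tunable for the Hamming metric, or*
- *$c\,(d/\log d)$-tunable for the Euclidean metric.*

The cube has $2^d$ points, so its doubling dimension is at most $d$. Tunability is unaffected by rescaling the metric. Both factors in Theorem 1 are therefore optimal. The sequence has length $n$ with $\log\log n=O(d)$, so in general metric spaces the loss can be $\Omega((\log\log n/\log\log\log n)^2)$.

**Theorem 3.** *For every $K$, there is a finite sequence in $[0,1]$ on which no random growing tree is $K$-tunable by pruning.*

Theorem 1 bounds the spread, while Theorems 2 and 3 concern the smaller, actual worst-case bias. The conclusions thus hold for either measure.

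## 4 Analysis

Section 4.1 converts any set of centers into a selection, assuming a local property of the labels. Section 4.2 verifies that property. Section 4.3 proves the lower bounds.

### 4.1 From centers to selections

Fix $x^n$. We say the labels are **$(\alpha,D,\eta)$-predictable**, with $\alpha,D\ge1$ and $0<\eta\le1$, if the following holds. For every $a\in\mathcal X$ and $j\ge1$ there are random lists of labels $L_1,\dots,L_j$, with $L_i$ depending only on the randomness of level $i$, such that:

- **(a)** $\prod_{i\le j}\mathbb E|L_i|\le\alpha$;
- **(b)** if $h_j(t)\in L_j$, then $\rho(x_t,a)\le5\epsilon_j$;
- **(c)** if $\rho(z,a)\le\eta\epsilon_j$ and $J_t\ge j$, then
$$\Pr\big(h_i(t)\notin L_i\text{ for some }i\le j\big)\le\big(D\rho(x_t,z)/\epsilon_j\big)^4 .$$

**Lemma 2.** *Suppose the labels are $(\alpha,D,\eta)$-predictable, and let $Z\subseteq\mathcal X$ be finite and nonempty. There is a random selection $S$, with an anchor in $Z$ for each member, such that $\mathbb E|S|\le C\alpha\log(2/\eta)|Z|$. Moreover, for every $t$, the anchor $\zeta_t$ of the cell of $t$ satisfies*
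$$\mathbb E\,\rho(x_t,\zeta_t)^2\le C\big(D^2\rho(x_t,Z)^2+4^{-J_t}\big).$$

*Proof.* We select nodes only at scales where two points of $Z$ must be told apart.

Order $Z$ by farthest-point traversal. Let $Z(\epsilon)$ consist of the first point and those whose distance to their predecessors exceeds $\epsilon$. Its points are more than $\epsilon$ apart, and every point of $Z$ is within $\epsilon$ of it.

Call $z\in Z$ *active* at level $j$ if $6\epsilon_j<\rho(z,z')\le12\epsilon_j$ for some $z'\in Z$. For each active $z$, choose a representative in $Z(\eta\epsilon_j)$ within $\eta\epsilon_j$ of it. Let $Z_j$ be the set of these representatives.

Every $a\in Z_j$ has a partner $a'\in Z(\eta\epsilon_j)$ with $4\epsilon_j<\rho(a,a')\le14\epsilon_j$. If $a\in Z(28\epsilon_j)$, then $a'\notin Z(28\epsilon_j)$, and distinct such $a$ have distinct partners. Hence
$$|Z_j|\le2\,|Z(\eta\epsilon_j)\setminus Z(28\epsilon_j)| .$$
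A point of $Z$ lies in at most $\lceil\log_2(28/\eta)\rceil$ of these differences, so $\sum_j|Z_j|\le C\log(2/\eta)|Z|$.

Select the root, at level 0, with any anchor. For each $j$ and $a\in Z_j$, select every node whose address lies in the corresponding product $L_1\times\dots\times L_j$, with anchor $a$. If a node is selected several times, keep an anchor from the deepest level. The bound on $\mathbb E|S|$ follows from (a) and the independence of levels. By (b),
$$\text{if the level-}j\text{ address of }t\text{ is selected, then }\rho(x_t,\zeta_t)\le5\epsilon_j .\tag{1}$$

Let $z\in Z$ be nearest to $x_t$, and put $r=\rho(x_t,z)$. If $\zeta_t\neq z$, take $j$ with $6\epsilon_j<\rho(z,\zeta_t)\le12\epsilon_j$. Then $z$ is active at level $j$. If the level-$j$ address of $t$ is selected, (1) gives $\epsilon_j<r$. In all cases, therefore,
$$\rho(z,\zeta_t)^2\le144\Big(r^2+\sum_{j:\ z\text{ active}}\epsilon_j^2\,\mathbf 1\{t\text{ has no selected level-}j\text{ address}\}\Big).$$
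By (c), the expectation of the sum is at most
$$\sum_j\epsilon_j^2\min\{1,(Dr/\epsilon_j)^4\}+\sum_{j>J_t}\epsilon_j^2\le3D^2r^2+4^{-J_t}.$$
The triangle inequality completes the proof. ∎

### 4.2 Bounds for the two trees

**Lemma 3.** *In doubling dimension at most $d$, the labels of Algorithm 1 are $(2^{160d/D},D,1/D)$-predictable for every $D\ge2$.*

*Proof.* The centers and their parameters $q$ are determined by the sequence. A ball of radius $6\epsilon_i$ holds at most $2^{4d}$ level-$i$ centers, so always $q\le Q:=2^{10d}$.

Fix $a$ and $j$, put $r=2\epsilon_j/D$, and consider a level $i\le j$. A center $y$ *swallows* if its radius is at least $\rho(a,y)+r$. It *grazes* if its radius lies in $[\rho(a,y)-r,\ \rho(a,y)+r)$. Scan the centers from oldest to newest. List each grazing center until a swallowing center is found, then list that one and stop. This defines $L_i$.

Every sample in $B(a,r)$ that has a level-$i$ label has it in $L_i$. So the probability in (c) is zero when $\rho(x_t,z)\le\epsilon_j/D$, and otherwise (c) is trivial. Property (b) holds because radii at level $j$ are at most $2\epsilon_j$ and $r\le\epsilon_j$.

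For (a), put $\omega=2r/\epsilon_i$. The function $G(s)=\Pr(\xi\ge s)+1/(q-1)$ equals $q^{1-s}/(q-1)$ on $[0,1]$ and is constant on either side. So $G(s-\omega)\le Q^\omega G(s)$ for all $s$, which gives
$$\Pr(y\text{ grazes})\le(Q^\omega-1)\Big(\Pr(y\text{ swallows})+\frac1{q_y-1}\Big).\tag{2}$$
Only centers in $B(a,3\epsilon_i)$ can be listed. They are within $6\epsilon_i$ of each other, so the $m$-th oldest has $q\ge(m+1)^2$. Their terms $1/(q_y-1)$ thus sum to at most $3/4$.

Multiply (2) by the probability that no older center swallows, and sum over these centers. The radii are independent, and at most one center is the first to swallow. Therefore
$$\mathbb E|L_i|\le1+2(Q^\omega-1)\le Q^{2\omega}=Q^{4r/\epsilon_i}.$$
The product over $i\le j$ is at most $Q^{8r/\epsilon_j}=Q^{16/D}$. ∎

In Euclidean space we gain by allowing each sample a small probability of escaping the lists.

**Lemma 4.** *Let $\tau=(\ln d)/(40d)$ and $D^2=\max\{2/\tau,\ 12/(d\tau^2)\}$. The labels of the Euclidean variant are $(\sqrt d,D,\tau)$-predictable.*

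*Proof.* Fix $a$ and $j$. For $i\le j$, put $s_i=\tau\epsilon_j2^{(j-i)/2}$, so that $s_i/\epsilon_i=\tau2^{-(j-i)/2}$. Let $y_i$ be the first level-$i$ Poisson point in $B(a,\epsilon_i-2s_i)$. Let $L_i$ consist of the points in $B(a,\epsilon_i+2s_i)$ arriving no later than $y_i$.

Property (b) is immediate. The size of $L_i$ is geometric, with mean
$$\Big(\frac{\epsilon_i+2s_i}{\epsilon_i-2s_i}\Big)^d\le e^{5ds_i/\epsilon_i}.$$
Since $\sum_is_i/\epsilon_i\le4\tau$, the product of the means is at most $e^{20d\tau}=\sqrt d$. This proves (a).

For (c), put $v=x_t-z$. We may assume $|v|\le\epsilon_j/D$. Let $U$ be uniform in the ball of radius $R\in[\epsilon_i/2,\epsilon_i]$ about the origin. Then $|v|^2\le\tau\epsilon_j^2/2\le Rs_i$. So $|U+v|>R+s_i$ implies $2\langle U,v\rangle>Rs_i$. Since $\mathbb E\langle U,v\rangle^4\le3R^4|v|^4/d^2$, we obtain for either sign
$$\Pr(|U\pm v|>R+s_i)\le\frac{48|v|^4}{d^2s_i^4}.\tag{3}$$

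Apply (3) twice, using $|z-a|\le s_i$.

- With $U=h_i(t)-x_t$ and $R=\epsilon_i$, it bounds the probability that $h_i(t)\notin B(a,\epsilon_i+2s_i)$.
- With $U=y_i-a$ and $R=\epsilon_i-2s_i$, it bounds the probability that $y_i\notin B(x_t,\epsilon_i)$.

Outside these two events, $h_i(t)\in L_i$. Summing over $i$ bounds the failure probability by $128|v|^4/(d^2\tau^4\epsilon_j^4)\le(D|v|/\epsilon_j)^4$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to a set $Z$ attaining $\mathrm{OPT}_\kappa(x^n)$. The anchors are sample points, so $\mathrm{Spr}(P_S)\le\sum_t\rho(x_t,\zeta_t)^2$. This gives the theorem with the factor $C\max\{\alpha\log(2/\eta),D^2\}$.

In Lemma 3, take $D=160d/\log_2d$. Then $\alpha\log(2/\eta)=O(d\log d)$, and the factor is $O((d/\log d)^2)$. In Lemma 4, $\alpha\log(2/\eta)=O(\sqrt d\log d)$ and $D^2=O(d/\log d)$. ∎

### 4.3 Lower-bounds

Both proofs use the same conflict. The stream consists of rounds, each of which outweighs all earlier ones and calls for a different grouping of the same locations. The tree could serve a round by filing those locations afresh. A very small penalty at the end of the stream limits how often it can do so.

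We may assume all trees are binary: add nodes to the final tree until it is binary, and restrict it to each prefix. This only adds selections and prunings. Call a set of samples **pure** if they all have the same location.

**Lemma 5.** *Suppose a finite sequence visits at most $N$ locations and the tree is $K$-tunable. With probability at least $3/4$, the final tree has a selection with at most $4KN$ cells, all pure. The same holds for prunings if the tree is $K$-tunable by pruning.*

*Proof.* Let $r$ be the least distance between distinct locations. An impure cell forces bias at least $r^2/2$, as the distance to one of its locations shows. Take $\kappa<r^2/(8KN)$. Since $\mathrm{OPT}_\kappa\le\kappa N$, Markov's inequality gives $\min_S\mathrm{Err}_\kappa(P_S)\le4KN\kappa<r^2/2$ with probability at least $3/4$. ∎

Next, suppose some of the samples are divided into **clouds**, indexed by points $z$ that are pairwise at least $R$ apart. A cell containing cloud samples is **owned** by the cloud with the most samples in it, with ties broken arbitrarily. A cloud sample is **lost** if another cloud owns its cell.

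**Lemma 6.** *Let $W$ be the total squared distance from the cloud samples to their own points $z$. A partition $P$ loses at most $8(\mathrm{Bias}(P)+W)/R^2$ samples.*

*Proof.* For independent random signs $s_z$, the function $g=\sum_zs_z(R/2-\rho(\cdot,z))_+$ is 1-Lipschitz, and $g(z)=s_zR/2$. If sample $t$ of cloud $z$ lies in cell $I$, then
$$(s_zR/2-\bar g_I)^2\le2\rho(x_t,z)^2+2(g(x_t)-\bar g_I)^2 .$$
The right sides sum to at most $2W+2\,\mathrm{Bias}(P)$.

Suppose $I$ has $n_z$ samples from cloud $z$, and $n_I=\sum_zn_z>0$. Its left sides sum to at least $\frac{R^2}4\big(n_I-(\sum_zs_zn_z)^2/n_I\big)$. The expectation of this is at least $\frac{R^2}4(n_I-\max_zn_z)$. Summing over cells gives the claim. ∎

*Proof of Theorem 2.* Let $|y|$ denote Hamming weight, with addition modulo 2. We use the unscaled metric $\rho(x,y)^2=|x+y|^p$, where $p=2$ is the Hamming case and $p=1$ the Euclidean case. Put
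$$N=2^d,\qquad b=\lceil70\ln d\rceil,\qquad\delta=b/d,\qquad K=\frac1{5000}\Big(\frac d{4b}\Big)^p .$$
For large $d$ we have $\delta<1/2$ and $1\le K\le d^2$.

**The sequence.** A Hamming ball of radius $d/4$ has at most $Ne^{-d/8}$ points. A greedy choice therefore gives a code $\mathcal C$ of $m\ge e^{d/8}$ points at pairwise Hamming distances above $d/4$. Let $\nu(y)=\delta^{|y|}(1-\delta)^{d-|y|}$.

There is one round for each $u\in\{0,1\}^d$. In round $u$, each $z\in\mathcal C+u$ contributes a cloud with $w_u\nu(y)$ samples at $z+y$, for every $y$. Here $w_u$ is the least positive multiple of $d^d$ that is at least $d^2$ times the number of earlier samples. The total length satisfies $\log n=O(2^dd\log d)$.

At the end of round $u$, consider the penalty $\kappa_u=w_ub^p$. The clouds of this round have $W\le2m\kappa_u$. Taking $Z=\mathcal C+u$, the earlier samples cost at most $w_u$. So $\mathrm{OPT}_{\kappa_u}\le4m\kappa_u$.

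Suppose a random growing tree is $K$-tunable. Apply Markov's inequality to the average over rounds of the least error divided by $4m\kappa_u$, and combine it with Lemma 5. We can then fix a tree with both of the following properties.

1. The final tree has a selection $S_0$ with at most $4KN$ members and pure cells.
2. For at least half of the $u$, the tree at the end of round $u$ has a selection with $\mathrm{Err}_{\kappa_u}\le32Km\kappa_u$.

**Cutting the tree into small pieces.** Put $\theta=\lceil32KN/m\rceil$ and go up the final tree. The load of a node is the sum of the loads of its unmarked children, plus one if the node is in $S_0$. Mark a node if its load is at least $\theta$, and also mark the root. Every load is at most $2\theta-1$. The marked nodes form a selection $S_1$ with
$$|S_1|\le4KN/\theta+1\le m/4 .$$

Take a sample in the cell of $F\in S_1$. Its smallest $S_0$-node is either counted in the load of $F$, or is the smallest member of $S_0$ strictly containing $F$. The cells of $S_0$ are pure. Hence the set $V_F$ of locations occurring in the cell of $F$ satisfies
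$$|V_F|/N\le2\theta/N\le\mu:=128K/m .$$
The sets $V_F$ do not depend on the round.

**Many clouds concentrate on a piece.** Fix a round and a selection as in property 2. Replace each member by a node of the final tree that restricts to it, and call the result $S$. Nesting is preserved, so the cells of the samples present at that time do not change.

Call $A\in S$ *crossing* if it is the smallest member of $S$ containing some $F\in S_1$. There are at most $m/4$ crossing members. Suppose $A$ is not crossing, let $t$ be in its cell, and let $F$ be the smallest $S_1$-node containing $t$. If $F\subseteq A$, then $A$ would be crossing. So $F$ is the smallest member of $S_1$ containing $A$, whichever $t$ we took. All locations in the cell of $A$ therefore lie in one set $V_F$.

By Lemma 6 with $R^2=(d/4)^p$, the number of lost samples is at most
$$272K(4b/d)^pmw_u\le mw_u/16 .$$
There are at most $32Km$ cells. Consequently:

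- at most $m/8$ clouds lose more than half their samples;
- at most $m/8$ clouds own more than $256K$ cells;
- at most $m/4$ clouds own a crossing cell.

Each of the remaining clouds, of which there are at least $m/2$, has at least $w_u/(512K)$ samples in a single non-crossing cell. Write $\mathsf Tg(z)=\sum_y\nu(y)g(z+y)$. For each such cloud $z$,
$$\mathsf T\mathbf 1_{V_F}(z)\ge\frac1{512K}\quad\text{for some }F\in S_1.\tag{4}$$
Every point of the cube lies in exactly $m$ of the translates $\mathcal C+u$, counted by $u$. By property 2, (4) therefore holds for at least $N/4$ points $z$.

**Small sets cannot do this.** The hypercontractive inequality [20] states that $\|\mathsf Tg\|_2\le\|g\|_{1+(1-2\delta)^2}$ under the uniform probability measure. Since $2/(1+(1-2\delta)^2)\ge1+\delta$, it gives $\|\mathsf T\mathbf 1_{V_F}\|_2^2\le\mu^{1+\delta}$. Thus
$$\frac1{4(512K)^2}\le\sum_{F\in S_1}\|\mathsf T\mathbf 1_{V_F}\|_2^2\le32K\mu^\delta .$$
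For large $d$ we have $\mu\le e^{-d/10}$, so $\mu^\delta\le d^{-7}$. It follows that $1\le2^{25}K^3d^{-7}\le2^{25}/d$, which is false for large $d$. ∎

*Proof of Theorem 3.* We may take $K$ to be a positive integer. Put
$$b=33K,\qquad s=96Kb,\qquad H=16b\cdot2^{2^s},\qquad N=b^H .$$
Choose $\beta>0$ with $N(2b\beta)^2\le1/(17s)$. The locations are the $N$ points $\sum_{i=1}^H\omega_i\beta^i$, for words $\omega\in\{0,\dots,b-1\}^H$. Let $V_v$ be the set of locations with prefix $v$. A *random prefix* has a uniform length in $\{0,\dots,H-1\}$ and independent uniform letters.

**The sequence.** For a prefix $v$ of length $\ell<H$, a round at $v$ places $w$ samples at every point of $V_v$. They form $b$ clouds, one on each $V_{vi}$, indexed by their leftmost points. These points are at least $R=\beta^{\ell+1}$ apart, and each cloud lies within $2b\beta R$ of its own point.

The penalty for this round is $\kappa=wR^2/(17s)$, so $W\le\kappa$. Take $w$ large enough that $\kappa$ exceeds the number of earlier samples. Then $\mathrm{OPT}_\kappa\le3b\kappa$ at the end of the round. A *cycle* has one round for each prefix of length less than $H$. The sequence consists of $8KN$ cycles.

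Suppose a tree is $K$-tunable by pruning. The *score* of a round is the least error of a pruning at its end, divided by $3b\kappa$. As before, we can fix a tree that has a final pure pruning of size at most $4KN$, and whose mean score over a uniform cycle and a random prefix is at most $4K$.

**A cycle in which the top of the tree is fixed.** Call the maximal pure nodes *copies*. They form the unique smallest pure pruning. Call the binary tree formed by the copies and their ancestors the *skeleton*.

Pure prunings restrict to pure prunings. So the number of copies never decreases, and while it stays constant, restriction identifies the skeletons and the locations of their leaves. That number never exceeds $4KN$. Hence the skeleton is fixed throughout at least half of the cycles. Choose such a cycle with mean score at most $8K$.

**A prefix that the skeleton cannot resolve.** There are at most $2^{2^s}$ families $G$ of skeleton nodes of depth less than $s$. Let $p_G(v)$ be the fraction of locations in $V_v$ that have a copy inside a member of $G$. Along a uniformly random word, $p_G$ is a martingale in $[0,1]$, so its expected squared increments sum to at most 1.

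For a random prefix $v$, each of the following therefore fails with probability at most $1/4$:

1. $|p_G(vi)-p_G(v)|\le1/2$ for all $G$ and $i$ (the failure probability is at most $2^{2^s}\cdot4b/H$);
2. locations in $V_v$ have on average at most $16K$ copies;
3. the round at $v$ has score at most $32K$.

Fix $v$ satisfying all three. By 3, some pruning has at most $s$ cells and bias at most $s\kappa$. Merging the cells inside each copy does not increase either quantity. We may thus assume its members are skeleton nodes, and they then have depth less than $s$.

By Lemma 6, at most $8(s+1)\kappa/R^2<w$ samples are lost. So every location in $V_{vi}$ has a sample in a cell owned by cloud $i$. If $G_i$ is the family of those cells, then $p_{G_i}(vi)=1$, and property 1 gives $p_{G_i}(v)\ge1/2$. Different families $G_i$ contain disjoint sets of copies. Locations in $V_v$ therefore have on average at least $b/2>16K$ copies, contradicting 2. ∎

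## 5 Conclusions

Tuning can be postponed at a cost that does not grow with the stream, provided cells may have holes. The cost is $\Theta(d/\log d)$ in Euclidean space and $\Theta((d/\log d)^2)$ in doubling dimension $d$. Foresight does not improve these orders, since the obstruction comes from asking one tree to serve all prefixes.

Two quantitative questions remain open: the optimal loss as a function of $n$ in metric spaces of unrestricted dimension, and the rate at which the loss of pruning diverges on the line.

## References

[1] I. Abraham, Y. Bartal, O. Neiman. Advances in metric embedding theory. *Adv. Math.*, 2011.

[2] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[3] S. Arya, D. Mount, N. Netanyahu, R. Silverman, A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 1998.

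[4] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[6] S. Bhore, A. Filtser, C. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. *SODA*, 2024.

[7] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[8] A. Czumaj, A. Filtser, S. Jiang, R. Krauthgamer, P. Veselý, M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.

[9] A. Filtser. Scattering and sparse partitions, and their applications. *ICALP*, 2020.

[10] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

[11] S. Kpotufe, F. Orabona. Regression-tree tuning in a streaming setting. *NIPS*, 2013.

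[12] R. Krauthgamer, J. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.

[13] I. Kuzborskij, N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. *NeurIPS*, 2020.

[14] P. Liautaud, P. Gaillard, O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363.

[15] G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.

[16] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[17] R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[18] B. Moseley, H. Newman, K. Pruhs. Online $k$-median with consistent clusters. arXiv:2303.15379.

[19] J. Mourtada, S. Gaïffas, E. Scornet. AMF: aggregated Mondrian forests for online learning. *J. R. Stat. Soc. B*, 2021.

[20] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

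[21] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[22] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *J. Comput. Syst. Sci.*, 2006.

## 6 Appendix

### 6.1 Proof of Corollary 1: choice of the partition

We use the Birgé–Massart theorem [16, Theorem 4.2] in the following form. Observe $\mathbf f\in\mathbb R^n$ in $\mathcal N(0,\sigma^2I)$ noise, and let $E_1,\dots,E_n$ be linear subspaces with $\dim E_k\le k$. Least squares over these subspaces, with penalty $12\sigma^2k$, has expected squared error at most
$$C\min_k\big(\mathrm{dist}(\mathbf f,E_k)^2+\sigma^2k\big).$$

Condition on the tree, which is independent of the noise. Let $E_k$ consist of the vectors constant on the cells of $P_k$. Then $\mathrm{dist}(\mathbf f,E_k)^2\le\lambda^2\mathrm{Spr}(P_k)$. So the expected total error is at most $C\lambda^2\min_S(\kappa|P_S|+\mathrm{Spr}(P_S))$. Theorem 1 gives the first inequality.

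### 6.2 Proof of Corollary 1: the benchmark is minimax

Let $\#B$ count the samples in $B$. Following [17, 4], define
$$r(x)=\min\{r>0:\ r^2\,\#B(x,r)\ge\kappa\},\qquad\Sigma=\sum_tr(x_t)^2 .$$
The function $r$ is 1-Lipschitz. It suffices to show that $\mathrm{OPT}_\kappa\le8\Sigma$ and $n\mathcal M\ge c\,2^{-6d}\lambda^2\Sigma$.

**First inequality.** Scan the samples by increasing $r$. Keep $x$ if it is more than $2r(x)$ from every point already kept. The resulting set $Z$ has $\sum_t\rho(x_t,Z)^2\le4\Sigma$, and the balls $B(z,r(z))$, $z\in Z$, are disjoint.

Every sample $y\in B(z,r(z))$ has $r(y)\ge r(z)/2$. Otherwise a point kept before $z$ would lie within $2r(y)+r(z)<2r(z)$ of $z$. Each of these balls thus contributes at least $\kappa/4$ to $\Sigma$, so $\kappa|Z|\le4\Sigma$.

**Second inequality.** Let $w(x)$ be the sum of $r(x_t)^2$ over $x_t\in B(x,r(x)/8)$. Scan the samples by decreasing $w$. Keep $x$ if $\rho(x,z)>(r(x)+r(z))/4$ for every $z$ already kept. Charge each kept sample to itself, and each other sample to a point that excluded it.

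If $x$ is charged to $z$, then $w(x)\le w(z)$, $\rho(x,z)\le2r(z)/3$ and $r(x)\ge r(z)/3$. Cover $B(z,r(z))$ by $2^{6d}$ balls of radius $r(z)/64$. The samples charged to $z$ in one of these balls all lie within $r(x)/8$ of any one of them, $x$. They therefore contribute at most $w(z)$ to $\Sigma$. Hence $\Sigma\le2^{6d}\sum_zw(z)$.

For each kept $z$, put $g_z=(r(z)/4-\rho(\cdot,z))_+$ and $\|g_z\|^2=\sum_tg_z(x_t)^2$. These functions have disjoint supports, every sum $\sum_z\pm g_z$ is 1-Lipschitz, and
$$w(z)/81\le\|g_z\|^2\le\kappa .$$
Take $f=\lambda\sum_z\pm g_z$ with independent uniform signs. Any estimator guesses the sign at $z$ through its inner product with $g_z$. That guess is wrong with probability at least $\Phi(-\lambda\|g_z\|/\sigma)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. A wrong guess costs at least $\lambda^2\|g_z\|^2$ on the support of $g_z$. Therefore
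$$n\mathcal M\ge\Phi(-1)\,\lambda^2\,2^{-6d}\,\Sigma/81 .\qquad∎$$
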